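# A short derivation of the double-kernel expansions in circular quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a single elementary proof of the bias and variance expansions of Di Marzio, Panzera and Taylor (2016) for double-kernel estimators of a conditional circular distribution function. It covers local constant and local linear fits, with a circular or linear predictor. The risk of the associated quantile estimators then follows from the Berry–Esseen theorem.

We assume two continuous derivatives locally, also at the cut point. The predictor kernel may be von Mises, wrapped normal or bounded euclidean. Other circular kernels need tail and height conditions and, for quantiles, a bounded conditional density. Bias and variance are taken given a design event of overwhelming probability. The published variance and risk remainders fail for some admissible smoothing sequences, so we correct them and show by examples that the added terms are needed.

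*Key words:* Berry–Esseen Bound, Circular Distribution Function, Circular Quantile, Local Linear Weights

*2000 MSC:* 62G07, 62G08

## 1. Introduction

Conditional quantiles of an angle can be estimated by smoothing its conditional distribution function, in both predictor and response, and then inverting. Di Marzio et al. (2016), hereafter DPT, introduced this method, which is the circular analogue of that of Yu and Jones (1998). Their basic result is a bias and variance expansion (Theorems 1 and 2), from which they derive the quantile risk (Theorems 3 and 4).

Their proof combines local polynomial theory on the torus (Di Marzio et al., 2009), its euclidean counterpart, and an adaptation of results for the unconditional estimator (Di Marzio et al., 2012). The passage to quantiles uses a linear approximation whose error is not bounded. Mammen et al. (2019) bound such errors for unsmoothed local constant quantiles by means of Edgeworth expansions, under shape conditions on the kernel.

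Here we need none of these results. A smoothed response is the probability that a perturbed angle falls in an arc, so its mean and variance follow from Taylor's formula. Each fit is determined by at most three sample averages, which Bernstein's inequality controls. One calculation therefore handles all four combinations of fit and predictor.

The individual devices have a history. The variance reduction due to smoothing appears in Azzalini (1981) and, for conditional distributions, in Hansen (2004). Writing the weights through kernel sums is standard (Fan, 1993). Conditioning on the distances from the estimation point is used by Bhattacharya and Gangopadhyay (1990). The Berry–Esseen treatment of sample quantiles goes back to Reiss (1974).

The statements in DPT are not true in their full printed generality, and we say where ours differ. Section 2 contains the main theorem, while Sections 3 and 4 deal with quantiles. Section 5 gives the counterexamples. Proofs are in the Appendix.

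## 2. Estimator of the conditional distribution function

Let $(U_i,\Theta_i)$, $i=1,\dots,n$, be independent copies of $(U,\Theta)$, where $\Theta$ is an angle and $U$ has density $g$ on the circle or on $[0,1]$. With $f(\cdot\mid\cdot)$ the periodic conditional density, put $F(t\mid\cdot)=\int_{-\pi}^t f(y\mid\cdot)\,dy$ for real $t$, and denote its partial derivatives by $F^{(i,j)}$. Fix $u$, an interior point in the linear case, and set $D_i=U_i-u$.

On the circle, $D_i$ is reduced to $[-\pi,\pi)$, $\Psi(s)=\sin s$, and $Q=Q_\lambda$ is an even density on $[-\pi,\pi]$. On the line, $\Psi(s)=s$ and $Q=\lambda^{-1}Q_0(\cdot/\lambda)$, with $Q_0$ a bounded even density on $[-1,1]$. Let $K_\kappa$ be the von Mises density, and write

$$\xi=\int\Psi^2Q,\qquad \nu=\int Q^2,\qquad N=n/\nu,\qquad h=\kappa^{-1/2},\qquad z(s)=\Psi(s)/\sqrt\xi .$$

For a function $\varphi$, define $S[\varphi]=\{ng(u)\}^{-1}\sum_iQ(D_i)\varphi(D_i)$, and let $S_j=S[z^j]$. The estimators of DPT are

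$$\hat F(t)=\sum_iw_iY_i(t),\qquad Y_i(t)=\int_{-\pi}^tK_\kappa(y-\Theta_i)\,dy,\qquad w_i=\frac{Q(D_i)\{a-bz(D_i)\}}{ng(u)}. \tag{1}$$

Here $(a,b)=(1/S_0,0)$ for the local constant fit, and $(a,b)=(S_2,S_1)/(S_0S_2-S_1^2)$ for the local linear one. In both cases $\sum w_i=1$, and in the second $\sum w_i\Psi(D_i)=0$.

With a compactly supported kernel these estimators can be undefined, and the local linear one can have infinite variance (Seifert and Gasser, 1996). We therefore take moments given the event $A$ that $|S_0-1|\le1/4$ and, for the local linear fit, also $|S_1|\le1/4$ and $|S_2-1|\le1/4$.

Functions without arguments are evaluated at $(\theta,u)$ or $u$. The letters $C,c$ denote positive constants. Put

$$B=\tfrac12(\xi B_0+h^2B_1),\qquad V=F(1-F)-\frac{f(\theta\mid u)+f(-\pi\mid u)}{\sqrt{\pi\kappa}},$$

where $B_1=F^{(2,0)}(\theta\mid u)-F^{(2,0)}(-\pi\mid u)$ and

$$B_0=\begin{cases}F^{(0,2)}+2(g'/g)F^{(0,1)}&\text{for the local constant fit,}\\ F^{(0,2)}&\text{for the local linear fit.}\end{cases}$$

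**Theorem 1.** *Let $\theta\in(-\pi,\pi)$. If*

*i) $g(u)>0$, $g$ is twice continuously differentiable near $u$, and so is $F$ near $(\theta,u)$ and $(-\pi,u)$;*

*ii) $\kappa\to\infty$, $\xi\to0$ and $N\to\infty$;*

*iii) $\sup_s(1+s^2/\xi)Q(s)=O(\nu)$, and $\eta=\int s^4Q(s)\{1+g(u+s)\}\,ds$ is $o(\xi)$ and, for the local linear fit, also $o(N\xi^2)$;*

*then $P(A^c)=O(e^{-cN})$, and*

$$E[\hat F(\theta)\mid A]-F(\theta\mid u)=B+o(\xi+\kappa^{-1}),$$

$$\operatorname{Var}[\hat F(\theta)\mid A]=\frac{V}{Ng(u)}+o\Big(\frac1{N\sqrt\kappa}\Big)+O\Big(\frac\xi N+\frac1{N^2}\Big).$$

*Proof.* See the Appendix. □

**Remark 1.** These are the formulas of Theorems 1 and 2 of DPT, except for the last $O$-term. That term is absorbed when $(\xi+N^{-1})\sqrt\kappa\to0$, and Example 2 shows that it cannot be dropped in general. Smoothness at $-\pi$ is implicit in DPT, whose formulas contain derivatives there. If $\hat F(\theta)$ is given any values in $[0,1]$ off $A$, its unconditional moments differ from those above by $O(e^{-cN})$.

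### 2.1. Circular predictor

Here $\xi$ and $\nu$ are the $\eta_2(Q_\lambda)$ and $R(Q_\lambda)$ of DPT. With $\gamma_j=\int\cos(js)Q(s)\,ds$, they require $(1-\gamma_j)/(1-\gamma_2)\to j^2/4$ for even $j$. Since $\xi=(1-\gamma_2)/2$ and

$$\int(1-\cos s)^2Q(s)\,ds=2(1-\gamma_1)-\tfrac12(1-\gamma_2),$$

our condition $\eta=o(\xi)$ is, for bounded $g$, the same requirement at $j=1$. This is the condition of Korovkin (1960). Example 1 shows that even $j$ do not suffice.

The von Mises and wrapped normal kernels satisfy

$$Q(s)\le C\xi^{-1/2}e^{-cs^2/\xi},\qquad \nu\asymp\xi^{-1/2}. \tag{2}$$

Then $\eta=O(\xi^2)$ for every $g$ obeying i), and iii) is automatic. The wrapped Cauchy kernel, also named in DPT, violates their own condition, because its ratio tends to $j/2$.

### 2.2. Linear predictor

Here $\xi=\lambda^2\int s^2Q_0$ and $\nu=\lambda^{-1}\int Q_0^2$, so ii) says that $\kappa\to\infty$, $\lambda\to0$ and $n\lambda\to\infty$. Property (2) holds, so iii) is again automatic.

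## 3. Circular quantiles by inversion

Let $\alpha\in(0,1)$, and let $q\in(-\pi,\pi)$ satisfy $F(q\mid u)=\alpha$. On $A$, the function $\hat F$ runs continuously from $0$ to $1$ over $[-\pi,\pi]$, though not always monotonically. Let $\hat q$ be any measurable solution of $\hat F(t)=\alpha$ in that interval, and any angle off $A$. Its risk is the unconditional expectation $\mathcal L[\hat q]=E[2\{1-\cos(\hat q-q)\}]$.

**Theorem 2.** *If the assumptions of Theorem 1 hold at $\theta=q$, $f(q\mid u)>0$, and either $Q$ satisfies (2) or $f(\cdot\mid\cdot)$ is bounded, then for both fits*

$$\mathcal L[\hat q]=\frac{B^2}{f^2(q\mid u)}+\frac{V}{Ng(u)f^2(q\mid u)}+o\Big(\xi^2+\kappa^{-2}+\frac1{N\sqrt\kappa}+N^{-4/3}\Big).$$

*Proof.* See the Appendix. □

**Remark 2.** Apart from $N^{-4/3}$, this is the conclusion of Theorems 3 and 4 of DPT. The extra term is absorbed if $\xi\ge cN^{-2/3}$ or $\kappa\le CN^{2/3}$. In particular it is absorbed, for every $\kappa\to\infty$, at the optimal order $\xi\asymp N^{-1/2}$. By Example 3, the exponent $4/3$ cannot be increased.

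## 4. Check function estimator

Let $\tilde q$ minimize $\sum_iQ(D_i)\rho_\alpha(\Theta_i-t)$ over $t$, where $\rho_\alpha(y)=y(\alpha-\mathbf 1_{\{y<0\}})$. The same argument, with no smoothing of the response, gives the expansion in Theorem 5 of DPT.

**Theorem 3.** *Under the assumptions of Theorem 2 for the local constant fit, omitting those on $\kappa$ and on smoothness at $-\pi$,*

$$\mathcal L[\tilde q]=\frac{\xi^2B_0^2}{4f^2(q\mid u)}+\frac{\alpha(1-\alpha)}{Ng(u)f^2(q\mid u)}+o(\xi^2+N^{-4/3}).$$

*Proof.* See the Appendix. □

## 5. Examples

Throughout this section the design is uniform and the fit is local constant. The first two examples use $\theta=-\pi/2$ and the model

$$f(t\mid u+s)=\frac{1-\frac14(1-\cos s)\sin t}{2\pi},\qquad F(\theta\mid u+s)=\frac14+\frac{1-\cos s}{8\pi}. \tag{3}$$

**Example 1.** Take $Q(s)=(1-p)K_\lambda(s)+pK_\lambda(s-\pi)$, with $p=\lambda^{-1/2}$ and $\kappa=\lambda=\sqrt n$. Its even Fourier coefficients are those of $K_\lambda$, so it meets the condition of DPT. Under (3), however, the bias is

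$$(8\pi)^{-1}E\sum w_i(1-\cos D_i)+O(\kappa^{-1})\ge c\lambda^{-1/2},$$

whereas their formula gives $O(\lambda^{-1})$.

**Example 2.** Take $Q=K_\lambda$, and compare (3) with a uniform response independent of $U$. The two models have the same $V$. For fixed $n$ and $\kappa\to\infty$, the variance under (3) exceeds the other by at least $cE\sum w_i^2D_i^2\asymp\xi/N$. If $\kappa$ grows fast enough with $n$, this gap persists and $h=o(\xi)$. So the term $\xi/N$ is needed.

Next take the box kernel on the line, with a uniform independent response. The variance is $V+o(h)$ times the mean reciprocal, given $A$, of a binomial count with mean $N$. That mean reciprocal is $N^{-1}+\{1+o(1)\}N^{-2}$, so the term $N^{-2}$ is needed too.

**Example 3.** Take $Q=K_\lambda$, $\alpha=1/2$, $\kappa=n^2$, $0<\delta<1/6$ and

$$F(t\mid u+s)=\frac{t+\pi}{2\pi}+\chi(t,s)\,t\,(t^2+s^2)^{(1+\delta)/2}.$$

Here $\chi\ge0$ is a small smooth bump, even in $t$ and positive at the origin. This $F$ is twice continuously differentiable, $q=0$ and $B=0$.

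In formula (12) of the Appendix, $G(0)=0$ by symmetry. Lemma 2, applied to $\chi(0,s)(|s|/\sqrt\xi)^{1+\delta}$, gives $\gamma-f(q\mid u)\asymp\xi^{(1+\delta)/2}$. Choose $\xi\asymp N^{-2/3-\delta}$. By (12) and Theorem 1, the risk then falls below its leading terms by an amount of order

$$\xi^{(1+\delta)/2}/N\asymp N^{-4/3-5\delta/6-\delta^2/2}.$$

This dominates the remainder of DPT, and $\delta$ is arbitrarily small.

## 6. Discussion

For von Mises, wrapped normal and bounded euclidean kernels, the proofs use only the local smoothness that the expansions themselves involve. For other circular kernels some addition to the hypotheses of DPT is unavoidable, but we do not claim that iii), or the boundedness of $f$ in Theorem 2, is minimal. Their local linear check function estimator (Theorem 6) is not of the form (1) and is not treated here.

## Appendix

We quote two classical facts (see Petrov, 1995). Let $X$ be a sum of independent centred variables, each bounded in absolute value by $L$, and let $\sigma^2=\operatorname{Var}X$.

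- *Bernstein:* $P(|X|\ge y)\le2\exp\{-y^2/(2\sigma^2+2Ly)\}$ for $y>0$.
- *Berry–Esseen:* $\sup_y|P(X\le\sigma y)-\Phi(y)|\le CL/\sigma$, where $\Phi$ is the standard normal distribution function.

Theorem 1 uses only the first.

Let $m(t,s)$ and $v(t,s)$ be the mean and variance of $Y_i(t)$ given $D_i=s$, and put $\beta=\xi+h^2$. Call $r=r_n$ *negligible* if, for every $\delta>0$, we have $|r(s)|\le\delta(s^2+h^2)+C_\delta s^4$ for all $s$ and all large $n$. Any $O(|s|^3)$ term is negligible.

**Lemma 1.** *Uniformly in $s$, with $r$ negligible,*

$$m(\theta,s)=F+F^{(0,1)}\Psi(s)+\tfrac12F^{(0,2)}\Psi^2(s)+\tfrac12h^2B_1+r(s),$$

$$v(\theta,s)=V+(1-2F)F^{(0,1)}\Psi(s)+O(s^2)+o(h).$$

*Proof.* Let $\varepsilon,\varepsilon'$ be independent of each other and of the data, with density $K_\kappa$ on $[-\pi,\pi]$. The density of $\varepsilon/h$ is proportional to $\exp\{-\kappa(1-\cos hy)\}$, which tends to $e^{-y^2/2}$ and is at most $e^{-2y^2/\pi^2}$. Symmetry and dominated convergence give

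$$E\varepsilon=0,\qquad E\varepsilon^2\sim h^2,\qquad E\varepsilon^4=O(h^4),\qquad E|\varepsilon-\varepsilon'|\sim2h/\sqrt\pi .$$

Now $Y_i(t)$ is the probability, given $\Theta_i$, that $\Theta_i+\varepsilon$ lies in the arc $[-\pi,t]$. Therefore

$$m(t,s)=E[F(t-\varepsilon\mid u+s)-F(-\pi-\varepsilon\mid u+s)]. \tag{4}$$

At $t=\theta$ the bracket is a bounded function of $(\varepsilon,s)$, twice continuously differentiable near the origin. So it differs from its quadratic Taylor polynomial by at most $\delta(\varepsilon^2+s^2)+C_\delta(\varepsilon^4+s^4)$. The terms in $\varepsilon$ and $\varepsilon s$ have mean zero, and $s=\Psi(s)+O(|s|^3)$. This proves the first formula.

Next, with $Y=Y_i(\theta)$, we have $v=m(1-m)-E[Y(1-Y)\mid D_i=s]$. The quantity $2Y(1-Y)$ is the probability, given $\Theta_i$, that exactly one of $\Theta_i+\varepsilon$ and $\Theta_i+\varepsilon'$ lies in $[-\pi,\theta]$. For small $\varepsilon,\varepsilon'$, this event says that $\Theta_i$ lies in one of two arcs of length $|\varepsilon-\varepsilon'|$, one near $\theta$ and one near $-\pi$. Since $f$ is Lipschitz at both places,

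$$E[Y(1-Y)\mid D_i=s]=\tfrac12E|\varepsilon-\varepsilon'|\,\{f(\theta\mid u)+f(-\pi\mid u)\}+O(h^2+s^2).$$

The error term also covers the cases where $\varepsilon$, $\varepsilon'$ or $s$ is not small. Inserting the first formula in $m(1-m)$ gives the second. □

Say that $\varphi=\varphi_n$ has *degree $j$* if $|\varphi(s)|\le C(1+|s|/\sqrt\xi)^j$.

**Lemma 2.** *If $\varphi$ has degree 2, then $ES[\varphi]=\int Q\varphi+o(1)$ and*

$$P(|S[\varphi]-ES[\varphi]|\ge y)\le2e^{-cNy^2/(1+y)}.$$

*The $o(1)$ is $O(\xi)$ if $\varphi$ is even of degree 0, and $O(\sqrt\xi)$ if $\varphi$ is odd of degree 1.*

*Proof.* By iii), $\int s^2Q\sim\xi$ and $\int s^4Q=o(\xi)$, so $\int|s|^3Q=o(\xi)$. For all $s$ we have $g(u+s)=g+g's+O\{s^2+s^4g(u+s)\}$. Thus

$$ES[\varphi]=\int Q\varphi+\frac{g'}g\int sQ\varphi+O\Big(\int s^2Q|\varphi|+\eta\sup|\varphi|\Big),$$

which gives the three statements about the mean. By iii), each summand of $S[\varphi]$ is $O(1/N)$. Its variance is therefore at most $CN^{-1}ES[|\varphi|]=O(1/N)$, and Bernstein's inequality applies. □

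*Proof of Theorem 1.* Let $\zeta$ be the largest of the deviations $|S[\varphi]-ES[\varphi]|$ over the finitely many functions of degree 2 used in this proof and the next. By Lemma 2,

$$ES_0=1+O(\xi),\quad ES_1=O(\sqrt\xi),\quad ES_2\to1,\quad E\zeta^2=O(1/N),\quad P(A^c)=O(e^{-cN}).$$

Conditioning on $A$ therefore changes each $ES[\varphi]$ by $O(1/N)$, by the Cauchy–Schwarz inequality. On $A$, the pair $(a,b)$ is a bounded Lipschitz function of the $S_j$, and

$$a=1/S_0+O(b^2),\qquad b=O(\sqrt\xi+\zeta). \tag{5}$$

Given the design, $\hat F(\theta)$ has mean $M=\sum w_im(\theta,D_i)$ and variance $\sigma^2=\sum w_i^2v(\theta,D_i)$.

*Bias.* Consider the term $F^{(0,1)}\sum w_i\Psi(D_i)$ that Lemma 1 contributes to $M$. It vanishes for the local linear fit. For the local constant fit, $A$ and the weights depend only on $|D_1|,\dots,|D_n|$. Conditioning on these distances replaces $\Psi(s)$ by

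$$\Psi(s)\,\frac{g(u+s)-g(u-s)}{g(u+s)+g(u-s)}=\frac{g'}g\Psi^2(s)+O(|s|^3).$$

In both cases, then,

$$E[M\mid A]-F=E\big[aS[k]-bS[zk]\mid A\big],\qquad k=\tfrac12B_0\Psi^2+\tfrac12h^2B_1+r,$$

with $r$ negligible. The function $k/\beta$ has degree 2, and $\int Qk=B+o(\beta)$. By Lemma 2 and (5), $E[aS[k]\mid A]=B+o(\beta)$.

The other term occurs only for the local linear fit. Since $S[zk]^2\le S_2S[k^2]$ and $ES[k^2]=O(\eta+h^4)$, its expectation is $O\{(\xi+N^{-1})^{1/2}(\eta+h^4)^{1/2}\}$. This is $o(\beta)$ by iii).

*Variance.* The function $\varphi=\{m(\theta,\cdot)-F\}/(\sqrt\xi+h^2)$ has degree 1. Replace each sample average in $aS[\varphi]-bS[z\varphi]$, including those in $a$ and $b$, by its mean. This gives, on $A$,

$$M=M_0+O\{(\sqrt\xi+h^2)\zeta\},\qquad M_0\text{ non-random}. \tag{6}$$

So $\operatorname{Var}[M\mid A]=O\{(\xi+h^4)/N\}$, which lies within the stated remainder.

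Next put $T_j=S[z^jv(\theta,\cdot)Q/\nu]$ for $j=0,1,2$. The functions in brackets are bounded by iii), so each $T_j$ is bounded on $A$. Lemmas 1 and 2 give $ET_0=V+O(\xi)+o(h)$ and $ET_1=O(\sqrt\xi)+o(h)$. By (5), $a^2=1-2(S_0-1)+O(\xi+\zeta^2)$. Hence, on $A$,

$$Ng\,\sigma^2=a^2T_0-2abT_1+b^2T_2=T_0-2V(S_0-1)+O(\xi+\zeta^2)+o(h). \tag{7}$$

Its expectation given $A$ is $V+O(\xi+N^{-1})+o(h)$. The result follows from $\operatorname{Var}[\hat F(\theta)\mid A]=E[\sigma^2\mid A]+\operatorname{Var}[M\mid A]$. □

*Proof of Theorem 2.* Put $\ell=N^{-1/2}\log N$ and $\omega=\beta+\ell$. By Lemma 2, $P(\zeta>\ell)=O(N^{-2})$. Until the last step we condition on a design with $\zeta\le\ell$, which lies in $A$ for large $n$. All bounds are uniform over such designs.

Let $G(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $\hat F(q+x)-\alpha$. By (6), (7) and the bias formula, $G(0)=O(\omega)$ and $\sigma^2(0)\asymp1/N$.

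*Step 1: local expansion.* From (1), (5), iii), $S[s^2]=O(\xi)$ and $|z|\le\xi^{-1/2}$, we obtain $\max|w_i|=O(1/N)$ and

$$\sum|w_i|\Big(1+\frac{|D_i|}{\sqrt\xi}\Big)=O(1),\qquad \sum|w_i|D_i^2+\Big|\sum w_i\Psi(D_i)\Big|=O(\xi+\ell\sqrt\xi). \tag{8}$$

The last bound is both $O(\omega)$ and $o(\sqrt\xi)$. Write $w_i^-=\max(-w_i,0)$. As $bz-a\le b^2z^2/(4a)$, the total negative weight is $\mu=\sum w_i^-=O(b^2)=O(\omega)$.

Fix a small $\delta_0>0$. Define $p(s)=E[f(q-\varepsilon\mid u+s)\mathbf 1_{\{|\varepsilon|\le\delta_0\}}]$ for $|s|\le\delta_0$, and $p(s)=0$ otherwise. Taylor's formula gives, for every $\delta>0$ and large $n$,

$$|p(s)-f-F^{(1,1)}\Psi(s)|\le\delta(|s|+h)+C_\delta s^2.$$

So by (8),

$$\gamma:=\sum w_ip(D_i)=f+o(\sqrt\xi+h). \tag{9}$$

Choose a constant $C_0$ so large that $\tau=C_0\omega$ satisfies $\gamma\tau\ge2(|G(0)|+\mu+\omega)$. For $|x|\le\tau$, the increments $\Delta_i(x)=m(q+x,D_i)-m(q,D_i)$ satisfy

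$$\sum|w_i|\,|\Delta_i(x)-xp(D_i)|=O(\omega^2). \tag{10}$$

Indeed, when $|D_i|\le\delta_0$, formula (4) shows that the difference is $O(x^2+h^4)$. The other points have total absolute weight $O(\xi^2)$ under (2). If instead $f$ is bounded, they have total absolute weight $O(\omega)$ by (8), and each has $\Delta_i(x)=O(\omega)$.

Since $Y_i$ is monotone with values in $[0,1]$, we also have $|v(q+x,D_i)-v(q,D_i)|\le4|\Delta_i(x)|$. Hence

$$G(x)=G(0)+\gamma x+O(\omega^2),\qquad \sigma(x)=\sigma(0)\{1+O(\omega)\}. \tag{11}$$

*Step 2: inversion.* The function $\hat F$ never decreases by more than $\mu$, and $\pm G(\pm\tau)\ge\mu+\omega$. So $|\hat q-q|>\tau$ forces $\hat F(q+\tau)$ or $\hat F(q-\tau)$ to deviate from its mean by at least $\omega$. By Bernstein's inequality, this has probability $O(e^{-cN\omega^2})=O(N^{-2})$.

Within $[q-\tau,q+\tau]$, the function $\hat F$ decreases by at most

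$$J=\sum w_i^-\{Y_i(q+\tau)-Y_i(q-\tau)\}.$$

By (10), $EJ=O(\mu\omega+\omega^2)=O(\omega^2)$. The summands lie in $[0,C/N]$, so Bernstein's inequality also gives $P(J>C\omega^2)=O(N^{-2})$. Outside an event of probability $O(N^{-2})$, therefore, for $|x|\le\tau$,

$$\hat F(q+x)>\alpha+C\omega^2\ \Longrightarrow\ \hat q\le q+x\ \Longrightarrow\ \hat F(q+x)\ge\alpha-C\omega^2 .$$

Let $Z$ be normal with mean $-G(0)/\gamma$ and variance $\sigma^2(0)/\gamma^2$, and let $H$ be its distribution function. Apply the Berry–Esseen theorem to $\hat F(q+x)$; its error is $O(N^{-1/2})$. Together with (11), it gives

$$H(x-C\omega^2)-C\omega\le P(\hat q-q\le x)\le H(x+C\omega^2)+C\omega .$$

It follows that $\int_{-\tau}^\tau|P(\hat q-q\le x)-H(x)|\,dx=O(\omega^2)$. Integrating by parts, the expectations of $\min\{(\hat q-q)^2,\tau^2\}$ and $\min\{Z^2,\tau^2\}$ differ by $O(\omega^3)$.

Both $|\hat q-q|$ and $|Z|$ exceed $\tau$ with probability $O(N^{-2})$. Moreover $EZ^4=O(\omega^4)$, and the loss is bounded and equals $x^2+O(x^4)$. We conclude that

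$$E[2\{1-\cos(\hat q-q)\}\mid U_1,\dots,U_n]=\frac{G^2(0)+\sigma^2(0)}{\gamma^2}+O(\omega^3). \tag{12}$$

*Step 3: averaging.* The numerator in (12) is the conditional mean squared error of $\hat F(q)$, and it is bounded on $A$. The excluded designs thus contribute $O(N^{-2})$. By (9) and Theorem 1,

$$\mathcal L[\hat q]=\frac{B^2+V/(Ng)}{f^2}+o\Big(\beta^2+\frac{h+\sqrt\xi}N\Big)+O(\omega^3).$$

Finally, $\sqrt\xi/N\le\xi^2+N^{-4/3}$ by Young's inequality, and $\omega^3=o(\beta^2+N^{-4/3})$. □

*Proof of Theorem 3.* Set $\varepsilon=0$ and $h=0$ above, so that $Y_i(t)=\mathbf 1_{\{\Theta_i\le t\}}$ and the cut point drops out of (4). The local constant $\hat F$ is nondecreasing, and every minimizer satisfies $\hat F(\tilde q-)\le\alpha\le\hat F(\tilde q)$. The implications in Step 2 therefore hold with $\mu=J=0$, and the rest of the argument is unchanged. □
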